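\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}

\title[The critical horizon for optimal consensus control]{The critical horizon for optimal consensus control on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bbs}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\ddt}{\frac{\dd}{\dd t}}

\begin{document}

\begin{abstract}
In this paper, we show that optimal consensus control of the first order swarm sphere model, with zero natural frequencies, undergoes a computational phase transition. For coupling strength $\kappa\ge0$ and control penalty $\lambda>0$, it occurs at the time horizon
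$T_*=\int_0^\infty(s^2+2\kappa s+\lambda^{-1})^{-1}\dd s$.
If $T<T_*$, then for every number of particles $N$, dimension $d$ and initial state, the Pontryagin system has exactly one solution. Gradient descent in the angular velocities converges to the optimum at a linear rate independent of $N$ and $d$, and the optimal cost can be approximated within $\varepsilon$ in time polynomial in $N$, $d$ and $1/\varepsilon$. If $T>T_*$, then uniqueness fails at some initial state for all $N,d\ge2$, and approximating the optimal cost to inverse polynomial accuracy is NP-hard when $N$ and $d$ are part of the input.
\end{abstract}

\maketitle

\section{Introduction}
Particles that attract one another on a sphere give a basic description of the alignment of phases, headings and opinions. Left to itself, such a swarm may align slowly or not at all, and one would like to steer it at the least possible cost. We consider the first order swarm sphere model \cite{Lo} with zero natural frequencies and one control signal for each particle:
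\begin{equation}\label{model}
\begin{cases}
\displaystyle\dot x_i=\frac{\kappa}{N}\sum_{k=1}^N\bigl(x_k-\la x_i,x_k\ra x_i\bigr)+u_i-\la u_i,x_i\ra x_i,\\
x_i(0)=x_i^0\in\bbs^{d-1},\qquad i\in[N]:=\{1,\dots,N\}.
\end{cases}
\end{equation}
Here $\kappa\ge0$ and $d\ge2$; the case $d=2$ is the Kuramoto model. Given $T,\lambda>0$, the task is to minimize
\begin{equation}\label{cost}
\cJ(u)=\int_0^T\frac1N\sum_{i=1}^N\bigl(|x_i-\bar x|^2+\lambda|u_i|^2\bigr)\dd t,\qquad\bar x=\frac1N\sum_{i=1}^Nx_i,
\end{equation}
over $u\in L^2(0,T;\R^d)^N$. Huang and Park \cite{HP} posed this problem, following the treatment of the Cucker--Smale model in \cite{BBCK}. They obtained a minimizer, derived the Pontryagin system and solved it numerically by gradient descent. Since $\cJ$ need not be convex, two questions remain. Is a control found in this way optimal? Can the optimum be computed efficiently at all?

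We show that, for arbitrary initial data, both answers are decided by the number
\begin{equation}\label{Tstar}
T_*=\int_0^\infty\frac{\dd s}{s^2+2\kappa s+\lambda^{-1}},
\end{equation}
which depends neither on $N$ nor on $d$.

If $T<T_*$, then $\cJ$ has exactly one critical point, and the optimal feedback is Lipschitz uniformly in $N$ and $d$ (Theorem \ref{thmunique}). Gradient descent, performed in the angular velocities, converges linearly from every initial guess and gives the optimal cost within $\varepsilon$ in polynomial time (Theorem \ref{thmalg}).

If $T>T_*$, then uniqueness fails for all $N,d\ge2$ (Theorem \ref{thmnonunique}). In every dimension there are $N$ and $x^0$ for which $\cJ$ has a local minimizer that is not global (Theorem \ref{thmlocal}). When $N$ and $d$ are part of the input, approximating the optimal cost within $N^{-\alpha}$ is NP-hard for every fixed $\alpha>0$ (Theorem \ref{thmhard}).

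The horizon $T_*$ also has a dynamical meaning. Two antipodal clusters form an equilibrium of the uncontrolled system. The optimal control leaves them at rest if $T<T_*$ and moves them if $T>T_*$. So the problem becomes hard exactly when it begins to pay to break this deadlock. The simulations in \cite{HP} use $\kappa=0.5$ and $\lambda=0.1$, for which $T_*\approx0.452$, and $T=4$.

Regularity for sufficiently short horizons is well known in mean-field games and control; see \cite{GS}. Closest to our positive result is the work of Bonnet and Rossi \cite{BR1}, who obtain Lipschitz optimal feedbacks under a coercivity assumption. In \cite{BR2} they find the exact threshold for an explicitly solvable problem on the line, with no interaction in the dynamics. Symmetry breaking of optimal controls at a finite horizon is studied in \cite{MMLB}. For Kuramoto type models, \cite{CCS} proves a phase transition in the coupling strength for a noisy mean-field game, \cite{JK} treats the mean-field limit of a diffusive control problem on the sphere, and \cite{OK} studies minimum time synchronization, mainly numerically. Many control problems are known to be NP-hard \cite{BT}. The model for our result is the theorem of Weitz \cite{We} and Sly \cite{Sl} that the uniqueness threshold of the hard-core model is also its computational threshold. We are not aware of an earlier result of this kind for consensus control.

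It is easy to see that two antipodal clusters have their first conjugate point at $T_*$. The main work for $T<T_*$ is to show that no other extremal has an earlier one. We use the classical Riccati comparison, with a barrier that depends on each particle's control, and a new weighted inequality (Lemma \ref{lemweights}). For $T>T_*$, two antipodal clusters can escape in any direction orthogonal to their axis. We add a small fraction of further particles, so that choosing the best direction amounts to maximizing a cubic form. We do not treat $T=T_*$, the second order model of \cite{HP}, or the complexity for $T>T_*$ in a fixed dimension.

\section{The controlled swarm sphere model}\label{sec:2}
For a family $y=(y_i)_{i\in[N]}$ we write $\bar y=\E y=\frac1N\sum_iy_i$ and $\|y\|^2=\E|y|^2$, and we often drop the index $i$. Put $\cM=(\bbs^{d-1})^N$, $P_xy=y-\la x,y\ra x$, and
\[
\beta=\lambda^{-1},\qquad a_i=\la x_i,\bar x\ra,\qquad\mu_i=P_{x_i}\bar x,\qquad V=\|x-\bar x\|^2=1-|\bar x|^2.
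\]
We equip the space $\mathrm{Skew}(d)$ of skew-symmetric matrices with $\la A,B\ra=\frac12\operatorname{tr}A^\top B$, and set $u\wedge x=ux^\top-xu^\top$. Then $|Ay|\le|A||y|$ and $\la u\wedge x,A\ra=\la u,Ax\ra$. If $|x|=1$ and $u\perp x$, then $(u\wedge x)x=u$ and $|u\wedge x|=|u|$. \emph{All constants $C$, and those implicit in $O(\cdot)$, depend only on $\kappa,\lambda,T$.}

Normal components of $u$ only add to the cost, so we may assume $u_i\perp x_i$. Controls then correspond to $H^1$ paths in $\cM$ through $u=\dot x-\kappa\mu$, and we use the normalized cost
\[
\cA(x)=\frac{\cJ(u)}{2\lambda}=\frac12\int_0^T\bigl(\|u\|^2+\beta V\bigr)\dd t.
\]
A minimizer exists by the direct method, as stated in \cite[Theorem 2.4]{HP}. At a critical point of $\cJ$ one has $u_i=P_{x_i}p_i$, where the adjoint variable satisfies $p(T)=0$ and
\[
-\dot p_i=h-\kappa a_ip_i-\la p_i,x_i\ra(\kappa\bar x+u_i),\qquad h:=\beta\bar x+\kappa\bar u.
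\]
Eliminating $p$ gives the Pontryagin system
\begin{equation}\label{pmp}
\begin{cases}
\dot x_i=u_i+\kappa(\bar x-a_ix_i),\\
\dot u_i=\kappa a_iu_i-h+\nu_ix_i,\qquad\nu_i:=\la h,x_i\ra-|u_i|^2-\kappa\la u_i,\bar x\ra,\\
u_i(T)=0.
\end{cases}
\end{equation}
We call its solutions in the tangent bundle of $\cM$ \emph{extremals}. They satisfy
\begin{equation}\label{speed}
-\ddt\frac{|u_i|^2}{2}=\la h,u_i\ra-\kappa a_i|u_i|^2\le|u_i|\Bigl(\beta+2\kappa\max_j|u_j|\Bigr).
\end{equation}
Hence each terminal state $x(T)\in\cM$ determines one extremal on $[0,T]$.

\subsection{Below the critical horizon}
We begin with two inequalities for a fixed configuration.

\begin{lemma}\label{lemweights}
Let $x\in\cM$ and $\varphi\in\R^N$.
\begin{enumerate}[(i)]
\item One has $\bar\varphi^2\le\E\bigl(1+a-\frac12|\mu|^2\bigr)\varphi^2$.
\item Let $v_i,v_i'\perp x_i$ satisfy $|v_i'|=|v_i|$, $\E\,v\wedge x=0$ and $\|v\|^2\le\la\bar v,\bar x\ra$. Then $2\bar\varphi^2\le\E\,\Gamma\varphi^2$, where
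\[
\Gamma_i=2+2a_i+\la x_i-v_i,\bar v\ra+|v_i|^2-\la v_i',\bar x\ra.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
If $V=0$, then $a=1$ and $\mu=v=0$, and both claims are clear. Let $V>0$. By the Cauchy--Schwarz inequality, $\bar\varphi^2\le\E\,w\varphi^2$ for any positive weights with $\E\,w^{-1}\le1$. Since $1-a^2=V+|\mu|^2$, we have $1+a-\frac12|\mu|^2\ge V/(1-a)$. As $\E(1-a)=V$, this proves (i). For (ii) we show that $\Gamma>0$ and $\E(2/\Gamma)\le1$.

\emph{Step 1: positivity.} Put $\chi=\la\bar v,\bar x\ra\ge0$. For any $y\in\R^d$ we have $\bar v=\E(v\wedge x)(x-y)$, so
\begin{equation}\label{vbar}
|\bar v|\le\E\,|v||x-y|.
\end{equation}
The choice $y=\bar x$ gives $|\bar v|^2\le V\chi$. Since $\chi^2\le(1-V)|\bar v|^2$, it follows that $\chi\le V(1-V)$, and
\[
\delta:=V-\chi-|\bar v|^2\ge V-(1+V)\chi\ge V^3>0.
\]
From now on let $y=\bar x+\frac12\bar v$ and $\Delta=1-|y|^2=\delta+\frac34|\bar v|^2$. For each particle set
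\[
b=1+\la x,y\ra,\qquad g=1-\la x,y\ra,\qquad n=P_xy,\qquad r=v-\tfrac12v'.
\]
Then $b,g>0$, $b+g=2$, $bg=\Delta+|n|^2$, and
\[
\Gamma=2b+\sigma,\qquad\sigma:=|v|^2-\la v',n\ra-\la r,\bar v\ra.
\]
Using $|r|\le\frac32|v|$ we get
\[
\sigma\ge-\tfrac14\bigl(|n|+\tfrac32|\bar v|\bigr)^2\ge-|n|^2-\tfrac34|\bar v|^2=\delta-bg.
\]
Thus $\Gamma\ge b^2+\delta>0$, and $g\Gamma\ge b\delta+g\delta=2\delta$. So $z:=2\delta/\Gamma$ satisfies $0<z\le g$. It remains to prove $\E z\le\delta$.

\emph{Step 2: a function with small average.} Define
\[
\psi=g+\tfrac12|v|^2-\la v,y\ra-\tfrac18|v|^2|x-y|^2-\tfrac38|\bar v|^2.
\]
By \eqref{vbar} we have $\E|v|^2|x-y|^2\ge|\bar v|^2$. Together with $\|v\|^2\le\chi$, this gives
\[
\E\psi\le\bigl(V-\tfrac12\chi\bigr)+\tfrac12\chi-\bigl(\chi+\tfrac12|\bar v|^2\bigr)-\tfrac18|\bar v|^2-\tfrac38|\bar v|^2=\delta.
\]

\emph{Step 3: $z\le\psi$ for every particle.} Put $n'=n-\frac b2v$. Since $|x-y|^2=2g-\Delta$, expanding gives
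\[
2b\psi=2\delta+2|n'|^2+\tfrac34g|\bar v|^2+\tfrac14b\Delta|v|^2.
\]
Write $\la v,v'\ra=k|v|^2$ with $k\in[-1,1]$. Then $|r|^2=(\frac54-k)|v|^2$, and
\[
2bz=2\delta-z\sigma,\qquad\sigma=\bigl(1-\tfrac{kb}2\bigr)|v|^2-\la v',n'\ra-\la r,\bar v\ra.
\]
Completing squares and using $z\le g$, we have
\[
2|n'|^2-z\la v',n'\ra\ge-\tfrac18zg|v|^2,\qquad\tfrac34g|\bar v|^2-z\la r,\bar v\ra\ge-\tfrac13z|r|^2.
\]
Therefore
\[
2b(\psi-z)\ge|v|^2\bigl(\tfrac14b\Delta+z\theta_k\bigr),\qquad\theta_k:=1-\tfrac{kb}2-\tfrac g8-\tfrac13\bigl(\tfrac54-k\bigr).
\]
The number $\theta_k$ is affine in $k$, with $\theta_{-1}=\frac58b$ and $\theta_1=\frac38g-\frac1{12}$. If $g\ge1$, then $\theta_k\ge0$. If $g<1$, then $b>1$, so $\Gamma>1$ and $z\le2\Delta$. In this case $\frac14b\Delta+z\theta_k\ge\frac14\Delta-\frac16\Delta\ge0$. Hence $z\le\psi$ in both cases, and $\E z\le\delta$.
\end{proof}

For $T<T_*$ we can fix, by \eqref{Tstar}, a positive solution on all of $[0,T]$ of
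\begin{equation}\label{riccati}
-\dot\ell=\ell^2+2\kappa\ell+\beta.
\end{equation}
The next lemma shows that $u/\ell$ meets the assumptions of Lemma \ref{lemweights}(ii).

\begin{lemma}\label{lemapriori}
Let $T<T_*$. Along every extremal, $v=u/\ell$ satisfies
\[
|v_i|\le1,\qquad\E\,v\wedge x=0,\qquad\|v\|^2\le\la\bar v,\bar x\ra.
\]
\end{lemma}
\begin{proof}
The first claim follows by comparing \eqref{speed} with \eqref{riccati}. For the second, $\ddt(u\wedge x)=\kappa\,u\wedge\bar x-h\wedge x$ has average zero, and $u(T)=0$.

For the third, put $\chi=\la\bar u,\bar x\ra=\E\la u,\mu\ra$ and $S=|\bar u|^2-\E\,a|u|^2$. Lemma \ref{lemweights}(i) gives $S\le\|u\|^2$. From \eqref{pmp},
\[
-\dot\chi=\beta\|\mu\|^2-S,\qquad-\ddt\|u\|^2=2\beta\chi+2\kappa S.
\]
Let $Y=\ell\chi-\|u\|^2$. Since $\ell(\ell\|\mu\|^2-\chi)=\|\ell\mu-u\|^2+Y$, we find
\[
-\dot Y=(\ell+2\kappa)(\ell\chi-S)+\beta(\ell\|\mu\|^2-\chi)\ge(\ell+2\kappa+\beta/\ell)\,Y.
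\]
As $Y(T)=0$, it follows that $Y\ge0$ on $[0,T]$.
\end{proof}

\begin{theorem}\label{thmunique}
Let $T<T_*$. For all $N$, $d$ and $x^0\in\cM$ there is exactly one extremal with $x(0)=x^0$. Hence $\cJ$ has exactly one critical point, its global minimizer. It is given by a smooth feedback $u=U(t,x)$ with
\[
\|U(t,x)-U(t,x')\|\le C\|x-x'\|\qquad\text{for }t\in[0,T],\ x,x'\in\cM.
\]
In particular, $|u_i-u_j|\le C|x_i-x_j|$ along optimal trajectories.
\end{theorem}
\begin{proof}
Let $(\eta,w)$ be the derivative of an extremal $(x,u)$ in some direction of the terminal state. Then $w(T)=0$, $\la\eta,x\ra=0$ and $\la w,x\ra=-\la u,\eta\ra$. With $a'=\la\eta,\bar x\ra+\la x,\bar\eta\ra$, the linearized system is
\begin{align*}
\dot\eta&=w+\kappa(\bar\eta-a\eta-a'x),\\
\dot w&=\kappa a'u+\kappa aw-\beta\bar\eta-\kappa\bar w+\nu\eta+\nu'x,
\end{align*}
where $\nu'$ is the variation of $\nu$. For any differentiable scalar functions $q_i(t)$ it yields
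\begin{equation}\label{picone}
\begin{split}
\ddt\E\la w-q\eta,\eta\ra={}&\|w-q\eta\|^2+\E\bigl(-\dot q-q^2+\nu+2\kappa aq\bigr)|\eta|^2\\
&-\beta|\bar\eta|^2+2\kappa\,\E\,a'\la u,\eta\ra-2\kappa\,\E\,q\la\eta,\bar\eta\ra.
\end{split}
\end{equation}
We choose $q=\ell(1-\frac12|v|^2)$, where $v=u/\ell$. By \eqref{speed} and \eqref{riccati},
\[
-\dot q=(\ell^2+2\kappa\ell+\beta)\bigl(1+\tfrac12|v|^2\bigr)+\kappa\ell a|v|^2-\la h,v\ra.
\]
Set $\zeta=(1-\frac12|v|^2)\eta-\la v,\eta\ra x$ and $v'=v-2\la v,\eta\ra\eta/|\eta|^2$, with $v'=v$ where $\eta=0$. Collecting terms, the right side of \eqref{picone} is $\|w-q\eta\|^2+\ell^2Q_0+\beta Q_1+\kappa\ell Q_2$, where
\begin{align*}
Q_0&=\E\bigl(\tfrac12|v|^2-\tfrac14|v|^4\bigr)|\eta|^2,\\
Q_1&=\E\bigl(1+a+\tfrac12|v|^2-\la v,\mu\ra\bigr)|\eta|^2-|\bar\eta|^2,\\
Q_2&=\E\,\Gamma|\eta|^2-2\la\bar\zeta,\bar\eta\ra,
\end{align*}
and $\Gamma$ is as in Lemma \ref{lemweights}. Here $Q_0\ge0$ because $|v|\le1$, and $Q_1\ge0$ by Lemma \ref{lemweights}(i) with $\varphi=|\eta|$. Moreover $|\zeta+\eta|^2\le(4-|v|^2+\frac14|v|^4)|\eta|^2\le4|\eta|^2$, so
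\[
2\la\bar\zeta,\bar\eta\ra\le\tfrac12|\bar\zeta+\bar\eta|^2\le2(\E|\eta|)^2.
\]
Lemmas \ref{lemweights}(ii) and \ref{lemapriori} now give $Q_2\ge0$.

Thus $\E\la w-q\eta,\eta\ra$ is nondecreasing. It is nonpositive at time $T$, so $\E\la w,\eta\ra\le\ell\|\eta\|^2$ on $[0,T]$. With Lemma \ref{lemweights}(i) we obtain $\ddt\|\eta\|^2\le2(\ell+\kappa)\|\eta\|^2$, and hence
\begin{equation}\label{noconj}
\|\eta(s)\|\le C\|\eta(t)\|\qquad\text{for }0\le t\le s\le T.
\end{equation}
Since $|u_i|\le\ell$, we also have $\|\dot w\|\le C(\|w\|+\|\eta\|)$. As $w(T)=0$, Gronwall's lemma and \eqref{noconj} give $\|w(t)\|\le C\|\eta(t)\|$.

By \eqref{noconj}, the map $\Psi_t:x(T)\mapsto x(t)$ is a local diffeomorphism of the compact connected manifold $\cM$, hence a covering map. It is homotopic to $\Psi_T=\mathrm{id}$, so it is surjective on the fundamental group and has one sheet. This proves uniqueness, and shows that $u(t)=U(t,x(t))$ with $U$ smooth. The bound on $w$ says that the differential of $U(t,\cdot)$ has norm at most $C$. Geodesic distances on the sphere are at most $\pi/2$ times chordal ones, so the Lipschitz estimate follows. For the last claim, let $x'$ be $x$ with particles $i$ and $j$ exchanged.
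\end{proof}

\subsection{Above the critical horizon}
For the rest of this section let $T>T_*$. Fix a unit vector $e$ and put $\Sigma=\bbs^{d-1}\cap e^\perp$. We first solve the problem exactly for two equal clusters at $\pm e$.

\begin{lemma}\label{lemprofile}
There is a smooth solution on $[0,T]$ of
\begin{equation}\label{profile}
\begin{gathered}
\dot R=F(1-R^2),\qquad-\dot f=H-GR,\\
F:=\kappa R+f,\qquad G:=f^2+2\kappa Rf,\qquad H:=\beta R+\kappa f(1-R^2),
\end{gathered}
\end{equation}
such that $f>0$ on $[0,T)$, $f(T)=0$, and $R$ increases from $R(0)=0$ to $\rho:=R(T)\in(0,1)$.
\end{lemma}
\begin{proof}
For $\rho\in(0,1)$, solve \eqref{profile} backward from $(R,f)=(\rho,0)$. As long as $R>0$, the function $f$ is positive before the terminal time, because $-\dot f=\beta R$ where $f=0$. Direct differentiation shows that $G(1-R^2)+\beta R^2$ is constant, hence equal to $\beta\rho^2$. Since $F^2=G+\kappa^2R^2$, the solution reaches $R=0$, with $f=\sqrt\beta\rho$, after the time
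\[
\int_0^1\frac{\dd r}{\sqrt{(1-\rho^2r^2)\bigl(\kappa^2r^2(1-\rho^2r^2)+\beta(1-r^2)\bigr)}}.
\]
This is continuous in $\rho\in[0,1)$ and tends to infinity as $\rho\to1$. At $\rho=0$ it equals $T_*$, by the substitution $s^2+2\kappa s+\beta=\beta/r^2$. So it equals $T$ for some $\rho\in(0,1)$.
\end{proof}

\begin{lemma}\label{lembulk}
Suppose that half of the $x_i^0$ equal $e$ and the other half equal $-e$. The paths
\[
x_i^\xi(t)=\sqrt{1-R(t)^2}\,x_i^0+R(t)\xi,\qquad\xi\in\Sigma,
\]
are minimizers, with cost $\cA_*:=\frac12\int_0^T(\beta-GR^2)\dd t<\frac12\beta T$. For every path $x$ starting at $x^0$ there is $\xi\in\Sigma$ with
\[
\sup_t\|x(t)-x^\xi(t)\|^2\le C\bigl(\cA(x)-\cA_*\bigr).
\]
\end{lemma}
\begin{proof}
On $(0,T]$ put $\Lambda=f/R$, $K=\kappa+\Lambda$ and $D=\Lambda^2+2\kappa\Lambda=G/R^2$. Then \eqref{profile} gives $\dot R=KR(1-R^2)$ and $-\dot\Lambda=\beta+D(1-2R^2)$. Using $\|\mu\|^2=|\bar x|^2-\E a^2$ and $\E a=|\bar x|^2$, we find along any path
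\[
\|u\|^2+\beta V=\ddt\bigl(\Lambda|\bar x|^2\bigr)+\beta-DR^4+\|u-\Lambda\mu\|^2+D\|a-R^2\|^2.
\]
The term $\Lambda|\bar x|^2$ vanishes at $T$. It also tends to zero as $t\to0$, because $\Lambda=O(1/t)$ and $|\bar x(t)|^2\le t\int_0^t\|\dot x\|^2=o(t)$. Hence
\[
\sigma^2:=2\bigl(\cA(x)-\cA_*\bigr)=\int_0^T\bigl(\|u-\Lambda\mu\|^2+D\|a-R^2\|^2\bigr)\dd t.
\]
The integrand vanishes for $x=x^\xi$, which proves the first claim.

For the second we may assume that $\sigma$ is small. On $(0,T/2]$ we have $K^2\le CD$, so $\dot x=K(\bar x-R^2x)+\varrho$ with $\int_0^{T/2}\|\varrho\|\dd t\le C\sigma$. This splits into
\[
\ddt\frac{x-\bar x}{\sqrt{1-R^2}}=\frac{\varrho-\bar\varrho}{\sqrt{1-R^2}},\qquad\ddt\frac{\bar x}{R}=\frac{\bar\varrho}{R}.
\]
Integrate the first equation from $0$ and the second from $T/2$, and put $\xi_0=(\bar x/R)(T/2)$. Since $R$ is increasing, we get
\[
\bigl\|x-\sqrt{1-R^2}\,x^0-R\xi_0\bigr\|\le C\sigma\qquad\text{on }[0,T/2].
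\]
At $t=T/2$, both vectors $\pm\sqrt{1-R^2}\,e+R\xi_0$ therefore have length $1+O(\sigma)$. So $\xi_0$ lies within $C\sigma$ of some $\xi\in\Sigma$, and $\|x-x^\xi\|\le C\sigma$ on $[0,T/2]$. On $[T/2,T]$ the function $K$ is bounded. The path $x^\xi$ solves $\dot x=K\mu$, and $x$ solves it up to the error $u-\Lambda\mu$, so Gronwall's lemma completes the proof.
\end{proof}

\begin{theorem}\label{thmnonunique}
Let $T>T_*$ and $N,d\ge2$. Suppose that $x^0$ consists of two nonempty clusters at $e$ and $-e$. Then $u=0$ is an extremal control but is not optimal, and there are at least two optimal controls.
\end{theorem}
\begin{proof}
Let $\pi_\pm$ be the fractions of particles at $\pm e$. The constant path solves \eqref{pmp} and costs $4\pi_+\pi_-\cdot\frac12\beta T$. Write $R=\sin\theta$, and turn the cluster at $\pm e$ towards some $\xi\in\Sigma$ through the angle $2\pi_\mp\theta(t)$. Along this path
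\[
V=2\pi_+\pi_-(1+\cos2\theta),\qquad\|u\|^2=\pi_+\pi_-(2\dot\theta-\kappa\sin2\theta)^2.
\]
Its cost is thus $4\pi_+\pi_-\cA_*$, which is smaller. So minimizers are not constant. The isometry that fixes $e$ and reverses $e^\perp$ maps each of them to a different minimizer.
\end{proof}

For $T<T_*$, in contrast, Theorem \ref{thmunique} shows that $u=0$ is optimal for these data.

\subsection{Perturbations of two antipodal clusters}
We now add a few particles, called \emph{probes}. A probe $y(t)\in\bbs^{d-1}$ moving in the field of $x^\xi$ will turn out to pay
\[
\cL_\xi(y)=\int_0^T\Bigl(\tfrac12|\dot y-\kappa RP_y\xi|^2-H\la y,\xi\ra\Bigr)\dd t.
\]

\begin{lemma}\label{lemprobe}
There are $s_0>0$ and a smooth function $\phi$ on $[-s_0,s_0]$, depending only on $\kappa,\lambda,T$, such that
\[
\min_{y(0)=y^0}\cL_\xi(y)=\phi(\la y^0,\xi\ra)\qquad\text{whenever }|\la y^0,\xi\ra|\le s_0.
\]
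Moreover $\phi'(0)<0$, $\phi''(0)>0$ and $\phi'''(0)<0$.
\end{lemma}
\begin{proof}
Consider the characteristic system
\begin{equation}\label{char}
\dot s=(\kappa R+p)(1-s^2),\qquad-\dot p=H-(p^2+2\kappa Rp)s,\qquad p(T)=0.
\end{equation}
Since $H\ge0$, its solutions have $p\ge0$. One solution is $(s,p)=(R,f)$. The linearization at this solution has the Riccati equation
\begin{equation}\label{Aeq}
-\dot A=G-4RFA-(1-R^2)A^2,\qquad A(T)=0,
\end{equation}
where $-A$ is the ratio of the variations of $p$ and $s$. As $G>0$ on $[0,T)$, the solution $A$ is positive and bounded there. So the derivative of $s(t)$ with respect to $s(T)$ never vanishes. The nearby solutions of \eqref{char} therefore form a smooth field $p=\Pi(t,s)$, and $A=-\Pi_s(t,R)$.

Take one of these solutions and any path $y$. Completing the square and integrating by parts, we get
\begin{align*}
\cL_\xi(y)={}&-p(0)\la y(0),\xi\ra-\frac12\int_0^T(p^2+2\kappa Rp)(1+s^2)\dd t\\
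&+\frac12\int_0^T\Bigl(|\dot y-(\kappa R+p)P_y\xi|^2+(p^2+2\kappa Rp)(\la y,\xi\ra-s)^2\Bigr)\dd t.
\end{align*}
The second line is nonnegative. If $\la y(0),\xi\ra=s(0)$, it vanishes for the solution of $\dot y=(\kappa R+p)P_y\xi$. So the minimum is a smooth function $\phi$ of $s(0)$. The same identity shows that $-p(0)$ is a subgradient of $\phi$ at $s(0)$, whence $\phi'=-\Pi(0,\cdot)$. In particular $\phi'(0)=-f(0)<0$ and $\phi''(0)=A(0)>0$.

The field satisfies $\Pi_t+(\kappa R+\Pi)(1-s^2)\Pi_s=(\Pi^2+2\kappa R\Pi)s-H$. Differentiating twice in $s$, we find for $B=\Pi_{ss}(t,R)$ that
\[
-\dot B=6A(F-RA)-\bigl(6RF+3(1-R^2)A\bigr)B,\qquad B(T)=0.
\]
Put $Z=f-RA$. By \eqref{profile}, \eqref{Aeq} and $G\le2fF$,
\[
-\dot Z\ge H-2RG+4R^2FA\ge H-4RFZ,\qquad Z(T)=0.
\]
Since $H>0$ on $(0,T]$, we get $F-RA\ge Z>0$ on $[0,T)$. Hence $\phi'''(0)=-B(0)<0$.
\end{proof}

Consider an initial state in which a fraction $\varepsilon\le\frac12$ of the particles are probes, located at $y_1^0,\dots,y_M^0$ with $|P_ey_j^0|\le s_0$. The other particles form the \emph{bulk} and are divided equally between $e$ and $-e$. Let $m(t)$ be the mean of the bulk, and set
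\[
\Phi(\xi)=\frac1M\sum_{j=1}^M\phi(\la y_j^0,\xi\ra),\qquad\xi\in\Sigma.
\]

\begin{proposition}\label{propexp}
There is a number $c_\varepsilon$, depending only on $\varepsilon,\kappa,\lambda,T$, with the following properties.
\begin{enumerate}[(i)]
\item For each $\xi\in\Sigma$ there is a path with $\cA\le c_\varepsilon+\varepsilon\Phi(\xi)+C\varepsilon^2$.
\item If a path costs no more than one of the paths in (i), then there is $\xi\in\Sigma$ such that
\[
|m(T)-\rho\xi|\le C\sqrt\varepsilon,\qquad\cA\ge c_\varepsilon+\varepsilon\Phi(\xi)-C\varepsilon^{3/2}.
\]
\end{enumerate}
In particular, $\min\cA=c_\varepsilon+\varepsilon\min_\Sigma\Phi+O(\varepsilon^{3/2})$.
\end{proposition}
\begin{proof}
Expanding $\|\dot x-\kappa\mu\|^2$ gives
\[
\cA(x)=\frac12\int_0^T\Bigl(\|\dot x\|^2+\beta+(\kappa^2-\beta)|\bar x|^2-\kappa^2\E a^2\Bigr)\dd t-\frac\kappa2\Bigl[|\bar x|^2\Bigr]_0^T.
\]
Let $x^{\mathrm B}$ be the path of the bulk, regarded as a system on its own, and let $m_1$ be the bulk average of $\la x,m\ra x$. The kinetic term is affine in $\varepsilon$. The other terms are polynomials in $\varepsilon$ with bounded coefficients. Since $m(0)=0$, we obtain, uniformly over all paths,
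\begin{equation}\label{mix}
\cA(x)=(1-\varepsilon)\cA(x^{\mathrm B})+\frac\varepsilon M\sum_{j=1}^M\cL(y_j;x^{\mathrm B})+O(\varepsilon^2),
\end{equation}
where
\begin{align*}
\cL(y;x^{\mathrm B})={}&\int_0^T\Bigl(\tfrac12|\dot y|^2+\tfrac\beta2+(\kappa^2-\beta)\la m,y-\tfrac12m\ra\\
&\qquad-\tfrac{\kappa^2}2\la m,y\ra^2-\kappa^2\la m_1,y-m\ra\Bigr)\dd t-\kappa\la m,y-\tfrac12m\ra\big|_{t=T}.
\end{align*}
Note that $\cL\ge-C$. Also, $\cL$ is $C$-Lipschitz in $x^{\mathrm B}$ for the norm $\sup_t\|\cdot\|$, uniformly in $y$.

For $x^{\mathrm B}=x^\xi$ we have $m=R\xi$ and $m_1=R^3\xi$. Since $\kappa\dot R-H=(\kappa^2-\beta)R-\kappa^2R^3$, an integration by parts gives $\cL(y;x^\xi)=\cL_\xi(y)+c_*$, where $c_*$ depends only on $\kappa,\lambda,T$. Put $c_\varepsilon=(1-\varepsilon)\cA_*+\varepsilon c_*$. Taking $x^{\mathrm B}=x^\xi$ and the optimal probe paths of Lemma \ref{lemprobe} proves (i).

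For a path as in (ii), \eqref{mix} and $\cL\ge-C$ give $\cA(x^{\mathrm B})\le\cA_*+C\varepsilon$. By Lemma \ref{lembulk}, $x^{\mathrm B}$ is within $C\sqrt\varepsilon$ of some $x^\xi$. Hence $\cL(y_j;x^{\mathrm B})\ge c_*+\phi(\la y_j^0,\xi\ra)-C\sqrt\varepsilon$, and \eqref{mix} proves (ii).
\end{proof}

\begin{theorem}\label{thmlocal}
Let $T>T_*$ and $d\ge2$. There are $N$ and $x^0$ for which $\cJ$ has a local minimizer in $L^2$ that is not a global minimizer.
\end{theorem}
\begin{proof}
Let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $e^\perp$. Choose $\theta\in(0,s_0)$ so small that $\phi$ is strictly decreasing and strictly convex on $[-\theta,\theta]$. Place one probe at $\sqrt{1-\theta^2}\,e+\theta e_1$, and $k$ probes at each point $\sqrt{1-\theta^2}\,e\pm\theta e_j$ with $j\ge2$. Then
\[
M\Phi(\xi)=\phi(\theta\xi_1)+k\sum_{j\ge2}\bigl(\phi(\theta\xi_j)+\phi(-\theta\xi_j)\bigr).
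\]
The sum is smallest exactly at $\xi=\pm e_1$. So $\Phi>\Phi(e_1)$ on $\{\xi_1\le0\}$, and for large $k$ also $\Phi>\Phi(-e_1)$ on $\{\xi_1=0\}$. Fix such a $k$, and let the size of the bulk grow, so that $\varepsilon\to0$.

By the direct method, $\cA$ has a minimizer under the constraint $\la m(T),e_1\ra\le0$. It costs no more than the path constructed for $\xi=-e_1$ in Proposition \ref{propexp}(i). For small $\varepsilon$, part (ii) and the two strict inequalities show that the constraint is inactive, and that this minimizer costs more than the path constructed for $\xi=e_1$. Since $m(T)$ depends continuously on $u\in L^2$, the claim follows.
\end{proof}

\section{Algorithms and computational complexity}\label{sec:3}
In this section $\kappa,\lambda,T$ are fixed, and the input consists of $N$, $d$ and $x^0$.

\subsection{Gradient descent below the critical horizon}
We describe the controls by angular velocities $\omega\in\cH:=L^2(0,T;\mathrm{Skew}(d)^N)$, with $\|\omega\|_{\cH}^2=\int_0^T\|\omega\|^2\dd t$, and consider
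\begin{equation}\label{rot}
\dot x_i=\kappa\mu_i+\omega_ix_i,\qquad\cK(\omega)=\frac12\int_0^T\bigl(\|\omega\|^2+\beta V\bigr)\dd t.
\end{equation}
The control $u_i=\omega_ix_i$ satisfies $\cJ(u)\le2\lambda\cK(\omega)$, with equality if $\omega=u\wedge x$. So $\min\cJ=2\lambda\min\cK$. The gradient is $\nabla\cK=\omega-p\wedge x$, where
\begin{equation}\label{adj}
\dot p_i=\omega_ip_i-\beta\bar x-\kappa\bigl(\E P_xp-a_ip_i-\la p_i,x_i\ra\bar x\bigr),\qquad p_i(T)=0.
\end{equation}

\begin{algorithm}
\caption{Gradient descent in the angular velocities}\label{alg}
\begin{algorithmic}
\Require $\omega^0\in\cH$, $L\ge1$.
\For{$k=0,1,2,\dots$}
\State 1) Solve \eqref{rot} forward with $\omega^k$ to get $x^k$;
\State 2) Solve \eqref{adj} backward to get $p^k$;
\State 3) Set $\omega^{k+1}=(1-L^{-1})\,\omega^k+L^{-1}p^k\wedge x^k$.
\EndFor
\end{algorithmic}
\end{algorithm}

We prove convergence through Polyak's gradient inequality \cite{Po}, which is used in a similar way for linear-quadratic problems in \cite{FGKM}.

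\begin{theorem}\label{thmalg}
Let $T<T_*$. There are $L\ge1$ and $\vartheta\in(0,1)$, depending only on $\kappa,\lambda,T$, such that for all $N,d,x^0$ and $\omega^0$, Algorithm \ref{alg} satisfies
\[
\cK(\omega^k)-\min\cK\le\vartheta^k\bigl(\cK(\omega^0)-\min\cK\bigr).
\]
For $\varepsilon\in(0,\frac12)$, an $\varepsilon$-optimal $\omega$, and the value $\min\cJ$ up to an error $\varepsilon$, can be computed with $O(Nd^2\varepsilon^{-1}\log\varepsilon^{-1})$ arithmetic operations. For rational parameters and data, the running time is polynomial in the input length and $1/\varepsilon$.
\end{theorem}
\begin{proof}
Since $\omega_i$ is skew-symmetric, the term $\omega_ip_i$ does not change $|p_i|$, and \eqref{adj} gives $|p_i|\le C$ for every $\omega$. For the same reason, two controls $\omega,\omega'$ satisfy
\begin{align*}
\ddt\|x-x'\|&\le C\|x-x'\|+\|\omega-\omega'\|,\\
-\ddt\|p-p'\|&\le C\bigl(\|p-p'\|+\|x-x'\|+\|\omega-\omega'\|\bigr).
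\end{align*}
So $\nabla\cK$ is $L$-Lipschitz on $\cH$, for some $L\ge1$ depending only on $\kappa,\lambda,T$.

By Theorem \ref{thmunique}, the value function $W(t,x)$ of the cost $\cA$ is smooth. By dynamic programming it solves
\[
\partial_tW+\kappa\,\E\la\nabla W,\mu\ra-\tfrac12\|\nabla W\|^2+\tfrac\beta2V=0,\qquad W(T,\cdot)=0,
\]
where the gradient on $\cM$ is taken for the norm $\|\cdot\|$. Differentiating $W$ along \eqref{rot} gives
\begin{equation}\label{gap}
\cK(\omega)-\min\cK=\tfrac12\|\omega+\nabla W\wedge x\|_{\cH}^2.
\end{equation}
Applied to optimal controls, this shows that $\nabla W=-U$.

Given $\omega$ with path $x$, put $\varrho(t)=\omega(t)-U(t,x(t))\wedge x(t)$. For $s\in\R$ define $x^s$ and $\omega^s$ by
\[
\dot x^s=\kappa\mu(x^s)+U(t,x^s)+s\varrho\,x^s,\quad x^s(0)=x^0,\qquad\omega^s=U(t,x^s)\wedge x^s+s\varrho.
\]
Then $\omega^1=\omega$, and $\cK(\omega^s)-\min\cK=\frac12s^2\|\varrho\|_{\cH}^2$ by \eqref{gap}. Since $U$ is Lipschitz and $\varrho_i$ is skew-symmetric, $\ddt\|\partial_sx^s\|\le C\|\partial_sx^s\|+\|\varrho\|$. With $|U_i|\le\ell$ this gives $\|\partial_s\omega^s\|_{\cH}\le C\|\varrho\|_{\cH}$. Differentiating $\cK(\omega^s)$ at $s=1$ yields $\|\varrho\|_{\cH}\le C\|\nabla\cK(\omega)\|_{\cH}$, that is,
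\begin{equation}\label{PL}
\cK(\omega)-\min\cK\le C\|\nabla\cK(\omega)\|_{\cH}^2.
\end{equation}
If the gradient is evaluated with an error $\iota\in\cH$, the Lipschitz bound gives
\[
\cK\bigl(\omega-L^{-1}(\nabla\cK(\omega)+\iota)\bigr)\le\cK(\omega)-\frac{\|\nabla\cK(\omega)\|_{\cH}^2}{2L}+\frac{\|\iota\|_{\cH}^2}{2L}.
\]
With $\iota=0$ and \eqref{PL}, this proves the linear convergence.

For the last claims, start from $\omega^0=0$ and use controls that are constant on each cell of a mesh of size $\tau\le1/C$. Solve \eqref{rot} and \eqref{adj} by Euler's method. Each iterate is a convex combination of $0$ and earlier approximations of $p\wedge x$. By induction, $|\omega_i^k(t)|\le C$ and the Euler errors are $O(\tau)$, uniformly in $i,t,k$. After $O(\log\tau^{-1})$ steps we therefore have $\cK-\min\cK=O(\tau^2)$, and a Riemann sum gives $\cK$ up to $O(\tau)$. Each step costs $O(Nd^2/\tau)$ operations, and we take $\tau=\varepsilon/C$. Rounding to $O(\log(Nd/\varepsilon))$ digits does not change the order of the errors.
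\end{proof}

\subsection{NP-hardness above the critical horizon}
Let $\mathsf G$ be a graph on $[n]$ with edge set $\mathsf E$ and clique number $k(\mathsf G)$, whose computation is NP-hard. The Motzkin--Straus theorem \cite{MS} states that
\[
\max\Bigl\{\sum_{ij\in\mathsf E}z_iz_j:\ z_i\ge0,\ \sum_iz_i=1\Bigr\}=\frac12\Bigl(1-\frac1{k(\mathsf G)}\Bigr).
\]
Following Nesterov \cite{Ne}, take one coordinate $\xi_i$ for each vertex and one coordinate $\xi_{ij}$ for each pair of vertices, and put $P_{\mathsf G}(\xi)=\sum_{ij\in\mathsf E}\xi_i\xi_j\xi_{ij}$. Then
\begin{equation}\label{cubic}
\max_{|\xi|=1}P_{\mathsf G}(\xi)=\sqrt{\frac2{27}\Bigl(1-\frac1{k(\mathsf G)}\Bigr)}.
\end{equation}
Indeed, if $\sum_i\xi_i^2=s$, the maximum over the $\xi_{ij}$ is $\bigl((1-s)\sum_{ij\in\mathsf E}\xi_i^2\xi_j^2\bigr)^{1/2}$, and the maximum of $s^2(1-s)$ on $[0,1]$ is $\frac4{27}$.

\begin{theorem}\label{thmhard}
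Fix $\kappa\ge0$, $\lambda>0$, $T>T_*$ and $\alpha>0$. The following problem is NP-hard under polynomial time Turing reductions: given $N$, $d$ and rational points $x_1^0,\dots,x_N^0\in\bbs^{d-1}$, compute $\min\cJ$ up to an additive error $N^{-\alpha}$.
\end{theorem}
\begin{proof}
Let $r=n(n+1)/2$ and $d=r+1$. Take $e$ to be the last coordinate vector, and index the other coordinate vectors by the vertices and the pairs of vertices. For each set $\{I,J,K\}$ of three distinct indices we list eight vectors of the form $\pm e_I\pm e_J\pm e_K$. If the set is $\{i,j,ij\}$ with $ij\in\mathsf E$, we list twice each of the four vectors whose signs have product $+1$. Otherwise we list all eight sign patterns. This gives $M=8\binom r3=O(n^6)$ vectors $v$. For every $\xi\in\Sigma$ they satisfy
\[
\sum_v\la v,\xi\ra=0,\qquad\sum_v\la v,\xi\ra^2=\frac{3M}r,\qquad\sum_v\la v,\xi\ra^3=48P_{\mathsf G}(\xi).
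\]
Put $\delta=n^{-9}$ and $\varepsilon=n^{-72}$. For each listed $v$, place a probe at the rational unit vector
\[
y^0=\frac{1-3\delta^2}{1+3\delta^2}\,e+\theta v,\qquad\theta:=\frac{2\delta}{1+3\delta^2}.
\]
Add a bulk of $M(n^{72}-1)$ particles, so that the probes form the fraction $\varepsilon$. Finally, repeat every particle $n^{\lceil108/\alpha\rceil}$ times. This changes neither $\varepsilon$ nor $\Phi$, and ensures $N^{-\alpha}\le n^{-108}$. The construction takes time polynomial in $n$.

For large $n$, Proposition \ref{propexp} applies, and Taylor's formula gives
\[
\Phi(\xi)=\phi(0)+\frac{3\theta^2}{2r}\phi''(0)+\frac{8\theta^3}M\phi'''(0)P_{\mathsf G}(\xi)+O(\theta^4).
\]
Since $\phi'''(0)<0$, \eqref{cubic} yields
\[
\min\cA=c(n)-\frac{8\varepsilon\theta^3}M|\phi'''(0)|\sqrt{\frac2{27}\Bigl(1-\frac1{k(\mathsf G)}\Bigr)}+O(n^{-108}),
\]
where $c(n)$ is the same for all graphs on $[n]$. The numbers $\sqrt{1-1/k}$, $k\in[n]$, are at least $1/(2n^2)$ apart. So for large $n$, the optimal costs for two graphs on $[n]$ differ by $O(n^{-108})$ if their clique numbers agree, and by at least $n^{-107}/C$ otherwise.

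Let $\mathsf G_k$ consist of a $k$-clique and $n-k$ isolated vertices. Approximate the optimal cost within $N^{-\alpha}$ for each of $\mathsf G,\mathsf G_1,\dots,\mathsf G_n$. Once $n$ exceeds a constant, the index $k$ whose value is closest to that of $\mathsf G$ equals $k(\mathsf G)$. This computes the clique number with $n+1$ queries.
\end{proof}

\end{document}
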